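# A short analysis of a predictor-corrector interior-point algorithm for symmetric cone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Darvay and Rigó on their predictor-corrector interior-point algorithm for $P_*(\kappa)$ horizontal linear complementarity problems over a Cartesian product of symmetric cones of total rank $r$. Suppose that the proximity and update parameters satisfy $0<\tau\le 1/(6+8\kappa)$ and $0<\theta\le\sqrt{\tau/((6+8\kappa)r)}$, a range that contains the original one. From a strictly feasible point in the $\tau$-neighbourhood of the central path at $\mu^0$, the algorithm is well defined and reduces the complementarity gap to $\epsilon<3r\mu^0/2$ within $\lceil\theta^{-1}\log(3r\mu^0/(2\epsilon))\rceil$ iterations. A single estimate, derived from a scaling-invariant inner product, covers both the corrector and the predictor step. The analysis of an iteration uses neither the Jordan product of the two iterates nor a continuity argument.

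**Keywords** Horizontal linear complementarity problem · Symmetric cones · Predictor-corrector algorithm · Nesterov-Todd scaling · Algebraic equivalent transformation

**JEL code:** C61

## 1 Introduction

Kojima et al. [10] showed that interior-point algorithms (IPAs) solve linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices in a number of iterations polynomial in $\kappa$ and the input size. Nesterov and Todd [13,14] developed primal-dual IPAs for symmetric cones. The two settings meet in the Cartesian symmetric cone horizontal LCP (SCHLCP) of Asadi et al. [2].

Darvay [3] obtained new search directions from an algebraic equivalent transformation (AET) of the centering equation by a function $\varphi$. The choice $\varphi(t)=t-\sqrt t$ goes back to Darvay et al. [5]. It was used in a full-step IPA for the SCHLCP in [1] and in a predictor-corrector (PC) IPA for sufficient LCPs in [4]. Darvay and Rigó [6] extended the latter algorithm to the SCHLCP. Their main theorem states that it is well defined for a whole range of parameters and needs $\mathcal O((3+4\kappa)\sqrt r\log(3r\mu^0/(2\epsilon)))$ iterations. We have worked from the working-paper version of [6], and all numbers quoted from [6] refer to it.

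For the nonnegative orthant, Illés et al. [9] and Lee and Yun [11] treat a class of AET functions. Ma et al. [12] give a simple analysis of a Newton-type method, as well as a finer one with a better dependence on $\kappa$. These works concern other algorithms and do not cover general symmetric cones.

The usual analysis over symmetric cones, as in [1,8], expands the Jordan product $a\circ b$ of the new iterates $a,b$, written in the old scaling. Strict feasibility is then proved by continuity in the step length. The new scaled point must also be related to $a\circ b$, which takes spectral comparison inequalities such as those of Schmieta and Alizadeh [17]. The proof in [6] follows this pattern. It imports the corrector analysis from [1] and gives separate arguments for the feasibility, proximity and gap of the predictor step. Its equations (36) and (40) identify the square of the new scaled point with $a\circ b$. This is exact on the orthant, but in general it needs the comparison inequalities.

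In this paper we prove the theorem without forming $a\circ b$. The new scaled point $v$ satisfies

$$\|v-v^{-1}\|_F^2=\langle a-b^{-1},\,b-a^{-1}\rangle ,$$

and the right-hand side can be bounded in the old scaling. In both steps $a$ and $b$ lie close to the identity, so strict feasibility is immediate. Each step then reduces to computing $a+b$ and bounding $\|a-b\|_F$. We assume only the textbook facts listed in the Appendix, and we obtain a range of $\theta$ that contains the one in [6].

Several ingredients are known. The measure $\|v-v^{-1}\|_F$ is classical [8,16]. Its scaling-invariant form is closely related to the gradient proximity measure of [14], and it is the divergence that Permenter [15] uses for a geodesic IPA. Inner products of the displayed type occur in the work of Tunçel [18]. Working with the sum and the difference of the scaled directions follows [3], and Lemmas 1 and 6 are known results, proved here for completeness. Our contribution is the estimate in Lemmas 2 and 3 and its use for both steps.

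Sections 2, 3 and 4 describe the problem, the search directions and the algorithm. Section 5 gives the proof, and Section 6 concludes.

## 2 The Cartesian $P_*(\kappa)$ symmetric cone horizontal linear complementarity problem

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of Euclidean Jordan algebras, with total rank $r$, identity $e$ and cone of squares $\mathcal K$. We write $x\succ0$ for $x\in\operatorname{int}\mathcal K$. The inner product is $\langle x,s\rangle=\operatorname{tr}(x\circ s)=\sum_i\langle x^{(i)},s^{(i)}\rangle$, and $\|\cdot\|$ denotes the induced (Frobenius) norm.

Given linear operators $Q,R:\mathcal V\to\mathcal V$ and $q\in\mathcal V$, the SCHLCP asks for $x,s\in\mathcal K$ with

$$Qx+Rs=q,\qquad\langle x,s\rangle=0 .$$

Throughout, $(Q,R)$ has the $P_*(\kappa)$ property for some $\kappa\ge0$. This means that $Qx+Rs=0$ implies

$$\langle x,s\rangle\ge-4\kappa\sum_{i\in I_+}\langle x^{(i)},s^{(i)}\rangle,\qquad I_+=\{i:\langle x^{(i)},s^{(i)}\rangle>0\}. \tag{1}$$

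A pair $(x,s)$ is *strictly feasible* if $Qx+Rs=q$ and $x,s\succ0$.

## 3 Search directions

For $x,s\succ0$ and $\mu>0$, let $w$ be the Nesterov-Todd (NT) scaling point of $x$ and $s$, and put $T=P(w^{1/2})$. The *scaled point* $v=v(x,s,\mu)\succ0$ is defined by

$$x=\sqrt\mu\,Tv,\qquad s=\sqrt\mu\,T^{-1}v. \tag{2}$$

In particular, $\langle x,s\rangle=\mu\|v\|^2$. The direction at $(x,s,\mu)$ with right-hand side $p\in\mathcal V$ is $\Delta x=\sqrt\mu\,Td_x$, $\Delta s=\sqrt\mu\,T^{-1}d_s$, where

$$QTd_x+RT^{-1}d_s=0,\qquad d_x+d_s=p. \tag{3}$$

Any step along this direction preserves the equation $Qx+Rs=q$.

For $\lambda_{\min}(v)>\frac12$, the AET with $\varphi(t)=t-\sqrt t$ gives the right-hand side and the proximity measure

$$p_v=2(v-v^2)\circ(2v-e)^{-1},\qquad\delta(v)=\tfrac12\|p_v\| .$$

Let $\mathcal N(\tau,\mu)$ be the set of strictly feasible pairs whose scaled point $v=v(x,s,\mu)$ satisfies $\lambda_{\min}(v)>\frac12$ and $\delta(v)\le\tau$.

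## 4 The predictor-corrector algorithm

The following is Algorithm 4.1 of [6].

> **Algorithm 1**
>
> *Input:* parameters $\epsilon,\tau,\mu^0>0$ and $0<\theta<1$, and a strictly feasible pair $(x^0,s^0)$ with $\lambda_{\min}(x^0\circ s^0/\mu^0)>\frac14$ and $\delta(v(x^0,s^0,\mu^0))\le\tau$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $\langle x,s\rangle>\epsilon$, repeat:
>
> 1. *Corrector.* Solve (3) at $(x,s,\mu)$ with $p=p_v$. Set $(x^c,s^c):=(x+\Delta x,\ s+\Delta s)$.
> 2. *Predictor.* Solve (3) at $(x^c,s^c,\mu)$ with $p=-v^c$, where $v^c=v(x^c,s^c,\mu)$. Set $(x^p,s^p):=(x^c+\theta\Delta x,\ s^c+\theta\Delta s)$ and $\mu^p:=(1-\theta)\mu$.
> 3. *Update.* Set $(x,s,\mu):=(x^p,s^p,\mu^p)$.

Let $(x^k,s^k,\mu^k)$ denote the iterate after $k$ iterations. We call the algorithm *well defined* if all its linear systems have unique solutions, all the pairs it generates are strictly feasible, and $(x^k,s^k)\in\mathcal N(\tau,\mu^k)$ for every $k$.

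## 5 Analysis of the algorithm

We assume from now on that

$$0<\tau\le\frac1{6+8\kappa},\qquad0<\theta\le\sqrt{\frac{\tau}{(6+8\kappa)r}}. \tag{4}$$

Thus $\tau$ and $\theta\sqrt r$ are both at most $1/(6+8\kappa)\le\frac16$. Since $(6+8\kappa)^2-32(1+4\kappa)=4(1-4\kappa)^2\ge0$, we also have

$$(1+4\kappa)\tau^2\le\tfrac1{32},\qquad(1+4\kappa)\theta^2r\le\tfrac1{32}. \tag{5}$$

### 5.1 Technical lemmas

The first lemma is the only place where the $P_*(\kappa)$ property is needed.

**Lemma 1** (cf. [10]) *System (3) has a unique solution for every $p$, and $\|d_x-d_s\|^2\le(1+4\kappa)\|p\|^2$.*

*Proof* Let $(d_x,d_s)$ solve (3). The operator $T$ is self-adjoint and acts on each block separately, so $(Td_x,T^{-1}d_s)$ has the same blockwise inner products as $(d_x,d_s)$. By (1),

$$-\langle d_x,d_s\rangle\le4\kappa\sum_{i\in I_+}\langle d_x^{(i)},d_s^{(i)}\rangle\le\kappa\sum_{i\in I_+}\|d_x^{(i)}+d_s^{(i)}\|^2\le\kappa\|p\|^2 .$$

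Hence $\|d_x-d_s\|^2=\|p\|^2-4\langle d_x,d_s\rangle\le(1+4\kappa)\|p\|^2$. For $p=0$ this forces $d_x=d_s=0$, so the square linear system (3) is nonsingular. ∎

In the next two lemmas, $u\succ0$ and $\mu>0$ are arbitrary, and

$$x=\sqrt\mu\,P(u)a,\qquad s=\sqrt\mu\,P(u)^{-1}b. \tag{6}$$

The scaling $P(u)$ need not be the NT scaling of $x$ and $s$.

**Lemma 2** *If $a,b\succ0$, then $x,s\succ0$, and $v=v(x,s,\mu)$ satisfies*

$$\|v-v^{-1}\|\le\tfrac12\|a+b-a^{-1}-b^{-1}\| .$$

*Proof* By fact (A3) of the Appendix, $x,s\succ0$, $x^{-1}=P(u)^{-1}a^{-1}/\sqrt\mu$ and $s^{-1}=P(u)b^{-1}/\sqrt\mu$. As $P(u)$ is self-adjoint,

$$\langle a-b^{-1},\,b-a^{-1}\rangle=\tfrac1\mu\,\langle x-\mu s^{-1},\,s-\mu x^{-1}\rangle .$$

The right-hand side does not depend on the representation (6). By (2), one such representation has $a=b=v$, so the common value is $\|v-v^{-1}\|^2$. Now apply $\langle y,z\rangle\le\frac14\|y+z\|^2$ to the left-hand side. ∎

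**Lemma 3** *Let $a,b\in\mathcal V$ satisfy*

$$\Big\|\frac{a+b}2-e\Big\|\le\alpha\le\frac18,\qquad\Big\|\frac{a-b}2\Big\|\le\beta\le\frac15 .$$

*Then $x,s\succ0$, and $v=v(x,s,\mu)$ satisfies $\lambda_{\min}(v)>\frac12$ and*

$$\max\{\delta(v),\ \|v-e\|\}\le\tfrac32\alpha+\beta^2 .$$

*Proof* Both $\|a-e\|$ and $\|b-e\|$ are at most $\alpha+\beta<\frac13$. So the eigenvalues of $a$ and $b$ exceed $\frac23$, and Lemma 2 applies.

Let $h(t)=t+t^{-1}-2=(t-1)^2/t$. For $t\ge\frac23$ we have $0\le h(t)\le\frac32(t-1)^2$. Hence $\|h(a)\|\le\frac32\|a-e\|^2$, and likewise for $b$. Lemma 2, the identity $a-a^{-1}=2(a-e)-h(a)$ and the parallelogram law give

$$\begin{aligned}\|v-v^{-1}\|&\le\|a+b-2e\|+\tfrac34\big(\|a-e\|^2+\|b-e\|^2\big)\\&\le2\alpha+\tfrac32(\alpha^2+\beta^2)<\tfrac12 .\end{aligned} \tag{7}$$

The increasing function $t-t^{-1}$ equals $-\frac7{12}$ at $t=\frac34$ and $\frac7{12}$ at $t=\frac43$. Therefore every eigenvalue $t$ of $v$ lies in $(\frac34,\frac43)$. We have

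$$|t-1|=\frac t{t+1}\,|t-t^{-1}|,\qquad\Big|\frac{t-t^2}{2t-1}\Big|=\frac{t^2}{(2t-1)(t+1)}\,|t-t^{-1}| .$$

Both factors in front of $|t-t^{-1}|$ are at most $\frac23$, the first because $t\le2$ and the second because $t^2+2t\ge2$. By (7), both $\|v-e\|$ and $\delta(v)$ are at most $\frac43\alpha+\alpha^2+\beta^2\le\frac32\alpha+\beta^2$. ∎

### 5.2 The corrector step

**Lemma 4** *If $(x,s)\in\mathcal N(\tau,\mu)$, then $(x^c,s^c)$ is strictly feasible and $\|v^c-e\|\le\tau/2$.*

*Proof* The pair $(x^c,s^c)$ has the form (6) with $P(u)=T$, $a=v+d_x$ and $b=v+d_s$. Then $\frac{a+b}2-e=v+\frac12p_v-e$. An eigenvalue $t>\frac12$ of $v$ gives this element the eigenvalue

$$0\le\frac{(t-1)^2}{2t-1}\le\Big(\frac{t-t^2}{2t-1}\Big)^2,$$

where we used $2t-1\le t^2$. Summing over the eigenvalues, and using Lemma 1 for the difference, we get

$$\Big\|\frac{a+b}2-e\Big\|\le\delta(v)^2\le\tau^2=:\alpha,\qquad\Big\|\frac{a-b}2\Big\|^2\le(1+4\kappa)\tau^2=:\beta^2 .$$

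Here $\alpha\le\frac1{36}$, and $\beta^2\le\frac1{32}$ by (5). So Lemma 3 applies, and $\frac32\alpha+\beta^2\le(3+4\kappa)\tau^2\le\tau/2$ by (4). ∎

### 5.3 The predictor step

Since $\|e\|=\sqrt r$, the triangle inequality shows that

$$\|v-e\|\le\tfrac16\quad\Longrightarrow\quad\max\{\|v\|,\|v\|^2\}\le\tfrac{49}{36}r<\tfrac32r. \tag{8}$$

**Lemma 5** *If $(x^c,s^c)$ is strictly feasible and $\|v^c-e\|\le\tau/2$, then $(x^p,s^p)\in\mathcal N(\tau,\mu^p)$, and $v^p=v(x^p,s^p,\mu^p)$ satisfies $\|v^p-e\|\le\tau$.*

*Proof* The pair $(x^p,s^p)$ has the form (6), with $\mu^p$ in place of $\mu$, with the NT scaling of $(x^c,s^c)$ as $P(u)$, and with

$$a=\frac{v^c+\theta d_x}{\sqrt{1-\theta}},\qquad b=\frac{v^c+\theta d_s}{\sqrt{1-\theta}} .$$

Put $\gamma=\frac{\theta^2}{4(1-\theta)}\le\frac{\theta^2}3$. From $d_x+d_s=-v^c$ we get

$$\frac{a+b}2=\frac{1-\theta/2}{\sqrt{1-\theta}}\,v^c=\sqrt{1+\gamma}\;v^c .$$

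Using $\sqrt{1+\gamma}-1\le\gamma/2$, Lemma 1 and (8), we obtain

$$\begin{aligned}\Big\|\frac{a+b}2-e\Big\|&\le\frac\tau2+\frac\gamma2\|v^c\|\le\frac\tau2+\frac{\theta^2r}4=:\alpha,\\\Big\|\frac{a-b}2\Big\|^2&\le(1+4\kappa)\gamma\|v^c\|^2\le\frac{(1+4\kappa)\theta^2r}2=:\beta^2 .\end{aligned}$$

Here $\alpha\le\frac1{12}+\frac1{144}<\frac18$, and $\beta^2\le\frac1{64}$ by (5). So Lemma 3 applies, and by (4)

$$\frac32\alpha+\beta^2\le\frac34\tau+\frac{(3+4\kappa)\theta^2r}2\le\tau .$$

This proves the lemma. ∎

### 5.4 Complexity bound

The input condition of Algorithm 1 involves $x^0\circ s^0$, so we first translate it into a condition on the scaled point.

**Lemma 6** (cf. [17]) *If $x,s\succ0$ and $\lambda_{\min}(x\circ s/\mu)>\frac14$, then $\lambda_{\min}(v(x,s,\mu))>\frac12$.*

*Proof* Let $y=x-\frac\mu4s^{-1}$ have the spectral decomposition $\sum_i\lambda_ic_i$. Since $y\circ s=x\circ s-\frac\mu4e\succ0$, fact (A2) gives

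$$0<\langle y\circ s,c_i\rangle=\langle s,y\circ c_i\rangle=\lambda_i\langle s,c_i\rangle,\qquad\langle s,c_i\rangle>0 .$$

Hence $y\succ0$. By (2) and (A3), $y=\sqrt\mu\,T(v-\frac14v^{-1})$, so $v-\frac14v^{-1}\succ0$. As $v\succ0$, the claim follows. ∎

**Theorem 1** *Let $(Q,R)$ have the $P_*(\kappa)$ property, let $\tau$ and $\theta$ satisfy (4), and let the input conditions of Algorithm 1 hold. Then the algorithm is well defined, and its iterates satisfy*

$$\tfrac14r\mu^0(1-\theta)^k<\langle x^k,s^k\rangle<\tfrac32r\mu^0(1-\theta)^k\qquad(k\ge1). \tag{9}$$

*It returns a strictly feasible pair with $\langle x,s\rangle\le\epsilon$ after at most*

$$\max\Big\{1,\ \Big\lceil\frac1\theta\log\frac{3r\mu^0}{2\epsilon}\Big\rceil\Big\}$$

*iterations.*

*Proof* By Lemma 6, $(x^0,s^0)\in\mathcal N(\tau,\mu^0)$. Lemmas 1, 4 and 5 then show by induction that the algorithm is well defined. They also show that, for $k\ge1$, the scaled point $v$ of the $k$-th iterate satisfies $\|v-e\|\le\tau\le\frac16$. Since $\langle x^k,s^k\rangle=\mu^0(1-\theta)^k\|v\|^2$, the bounds (9) follow from $\lambda_{\min}(v)>\frac12$ and (8). The iteration bound follows from $(1-\theta)^k\le\exp(-k\theta)$. ∎

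We now recover Theorem 1 and Corollary 2 of [6].

**Corollary 1** *Under the same assumptions on $(Q,R)$ and the input, the conclusions of Theorem 1 hold if $0<\tau\le1/(6+8\kappa)$ and $0<\theta\le\tau/\sqrt r$. In particular, they hold for*

$$\tau=\frac1{\bar c(3+4\kappa)},\qquad0<\theta\le\frac2{\bar g(3+4\kappa)\sqrt r},\qquad\bar c\ge2,\quad\bar g\ge2\bar c .$$

*If $\theta$ equals this upper limit, $\bar g$ is fixed and $\epsilon\le r\mu^0$, then the number of iterations is*

$$\mathcal O\Big((3+4\kappa)\sqrt r\,\log\frac{3r\mu^0}{2\epsilon}\Big).$$

*Proof* Since $\tau^2\le\tau/(6+8\kappa)$, the condition $\theta\le\tau/\sqrt r$ implies (4). For the second choice of parameters, $\tau\le1/(6+8\kappa)$ and $\theta\le(2\bar c/\bar g)\,\tau/\sqrt r\le\tau/\sqrt r$. At the upper limit, $1/\theta=\frac{\bar g}2(3+4\kappa)\sqrt r$. ∎

**Remark 1** In [6] the $\mathcal O$-bound is stated with no lower limit on $\theta$. It must be read with $\theta$ of order $1/((3+4\kappa)\sqrt r)$, because the left inequality in (9) shows that no bound independent of $\theta$ can hold as $\theta\to0$. For general $\theta$, the bound derived in [6, Lemma 15] is $1+\lceil\theta^{-1}\log(3r\mu^0/(2\epsilon))\rceil$, under the extra assumption $\mu^0=\langle x^0,s^0\rangle/r$. Theorem 1 implies it.

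## 6 Concluding remarks

We proved the theorem of Darvay and Rigó by applying one estimate, Lemma 3, to each of the two steps. The estimate gives strict feasibility, the domain condition $\lambda_{\min}(v)>\frac12$, the proximity bound and the gap bound together. The order of the iteration bound is unchanged. For $\tau<1/(6+8\kappa)$, condition (4) admits larger values of $\theta$ than the condition $\theta\le\tau/\sqrt r$ of [6]. Lemma 2 depends on neither the AET function nor the operators $Q$ and $R$, so it may also shorten the analysis of other full NT-step methods.

## Appendix

Let $P(u)=2L(u)^2-L(u^2)$ be the quadratic representation, where $L(u)y=u\circ y$. We use the following standard facts. For (A1)–(A3) see [7, Chapters II and III], and for (A4) see [8,13].

**(A1)** Every $x\in\mathcal V$ can be written as $\sum_{i=1}^r\lambda_ic_i$, where the $c_i$ are orthonormal idempotents with sum $e$ and $c_i\circ c_j=0$ for $i\ne j$. We have $x\succ0$ exactly when all $\lambda_i>0$. Functions of $x$, including $x^{-1}$, are defined by $f(x)=\sum_if(\lambda_i)c_i$. Consequently $\|f(x)\|^2=\sum_if(\lambda_i)^2$ and $\max_i|\lambda_i|\le\|x\|\le\sum_i|\lambda_i|$.

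**(A2)** The identity $\langle x\circ y,z\rangle=\langle y,x\circ z\rangle$ holds on $\mathcal V$. If $x\succ0$ and $0\ne y\in\mathcal K$, then $\langle x,y\rangle>0$.

**(A3)** For $u\succ0$, the operator $P(u)$ is self-adjoint, acts on each block separately and maps $\operatorname{int}\mathcal K$ onto itself. Moreover, $P(u)^{-1}=P(u^{-1})$, $P(u^{1/2})^2=P(u)$, and $(P(u)x)^{-1}=P(u)^{-1}x^{-1}$ for $x\succ0$.

**(A4)** For $x,s\succ0$ there is a unique $w\succ0$ with $P(w)s=x$, called the NT scaling point.
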